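# On the Universality of Convolutional Approximations to Linear Dimensionality Reduction Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a linear dimensionality reduction (LDR) operator $A\in\mathbb R^{m\times n}$ can be replaced, on a restricted domain of inputs, by a few subsampled convolutions with linear post-processing. The operator, the domain and the accuracy criterion are arbitrary. Only their common orientation is uniformly random. We attach a rate $r$ to each such task and prove that $O(1+r/n)$ convolutions solve it with overwhelming probability, while any method must store about $r$ bits. It follows that every linear algorithm with $s\ge n$ operations can be replaced, up to an inverse-polynomial tolerance, by $O((s/n)\log s)$ convolutions. For $m\le\sqrt n$, convolution is therefore within two logarithmic factors of the fastest linear algorithm, for every loss function, convex or not. Sparse and fast Johnson–Lindenstrauss structures share this property. The main tool is a hitting inequality on the orthogonal group, proved by heat flow.

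## I. Introduction

Principal component analysis (PCA), discriminant analysis and compressed sensing all multiply each data vector by a fixed matrix $A\in\mathbb R^{m\times n}$ with $m<n$. This costs $O(mn)$ operations per vector, whereas a convolution costs $O(n\log n)$.

Jain and Haupt [1] asked whether a convolution can stand in for a given $A$. They proved that most matrices are far, in Frobenius norm, from all partial circulant matrices. They then proposed to imitate $A$ only on the inputs of interest, by a product $PSC$ of a post-processor, a row sampler and a circulant matrix. Their evidence for this proposal was experimental. They closed by calling for a unified analysis that would also cover sparse matrices and fast Johnson–Lindenstrauss (JL) transforms.

Two questions remain. How many convolutions does a given task need? And when convolutions fail, would another fast structure have succeeded? We answer both for uniformly random orientations, the setting of the negative result in [1].

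### A. Problem Statement and Our Contributions

A *task* is any Borel set $\mathcal K\subset\mathbb R^{m\times n}$ of acceptable operators. Two examples are
$$\{B:\|AX-BX\|_F\le\epsilon\}\qquad\text{and}\qquad\Big\{B:\sup_{x\in\mathcal X}\|Ax-Bx\|_2\le\epsilon\Big\},$$
where $X$ is a data matrix and $\mathcal X$ is a manifold or a union of subspaces. A third is the set of $B$ for which a given nonlinear classifier, fed with $Bx$, has small error.

Let $Q$ be Haar distributed on the orthogonal group $\mathrm O(n)$. Each input $x$ is presented as $Qx$, so the operator to be imitated is $AQ^T$. We say that $B$ *solves* the task if $BQ\in\mathcal K$. A family solves the task if one of its members does, and that member may depend on $Q$. The *rate* of the task is
$$r(\mathcal K)=-\ln\ \sup_{B\in\mathbb R^{m\times n}}\Pr(BQ\in\mathcal K).$$
By the union bound, if a fixed list of $N$ matrices solves the task with probability $p$, then
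$$r(\mathcal K)\le\ln(N/p).\tag{1}$$
So the rate bounds from below the storage of every method, fast or slow.

Our main result is that $L$ convolutions solve every task of rate at most $cLn$ (Theorem II.1). The case $L=1$ is the $PSC$ model of [1] with $O(m)$ samples. We also prove a converse for all linear algorithms (Theorem II.2). The rate thus determines the complexity of a task up to logarithmic factors, a small tolerance and an additive term of order $n+m^2$ (Theorem II.3). Finally, we derive explicit error bounds for the data-driven problem of [1] and show that they are sharp for a PCA model.

### B. Connections to Existing Work

Products of circulant and diagonal matrices approximate every square matrix with $2n-1$ factors [2], and rank-$k$ matrices with $4k+1$ factors when $k$ divides $n$ [3]. These results concern unrestricted inputs and do not reduce the operation count. Random circulant, fast JL and sparse JL matrices [4]–[6] preserve distances, but are not fitted to a given operator. Harbuzova, Ordentlich and Polyanskiy [7] show that one codebook is nearly optimal for all quadratic distortions of a Gaussian vector. Their codebook is unstructured.

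Geometrically, we ask when a fixed family meets a randomly rotated set. For a uniformly random subspace and a convex cone, the answer is in [8]. Larsen et al. [9] apply this viewpoint to neural networks, and note that it only guarantees meeting the convex hull of the target. Klartag and Regev [10] treat arbitrary subsets of the sphere of measure down to about $e^{-n^{1/3}}$. The closest results to our hitting lemma are those of Isaksson and Mossel [11] and Neeman [12], which cover arbitrary sets for Gaussian vectors with nonnegative scalar correlations.

Here $Q$ acts on only one side of the matrix. The correlations between candidates are then matrices, and for rates much larger than $n$ they cannot all be small in operator norm. We use heat-flow monotonicity, as in [12], [13]. The new ingredient is a maximization over low-rank corrections inside the monotone quantity, which removes the strongly correlated directions.

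Our covering bound combines Warren's theorem [14] with a random separation argument of Dudley [15]; related bounds appear in [16]. Inequality (8) is akin to max-norm bounds in matrix completion [17]. Measuring description length by tolerance to Gaussian noise, as in Sect. III, goes back to [18].

### C. Outline

Section II states the general results, and Sect. III applies them to data-driven approximation. Section IV discusses their limitations. The proofs are in the Appendix.

### D. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}A^TB$. The letter $\kappa$ denotes absolute constants that may change between occurrences. Let $\mathbb V=\{B\in\mathbb R^{m\times n}:BB^T=I\}$, with its uniform probability measure.

Set $m'=\min\{n,\alpha m\}$, where the integer $\alpha$ is a large absolute constant. We consider two types of *branch*. In both, $P\in\mathbb R^{m\times m'}$ is arbitrary.

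- A *convolutional* branch is $PSC$. Here $C$ is any real circulant matrix, and $S$ is a fixed but arbitrary choice of $m'$ distinct rows of $I_n$.
- A *modulated* branch is $PED$. Here $D$ is any real diagonal matrix, and $E\in\mathbb R^{m'\times n}$ is fixed, with orthonormal rows and nonzero columns of squared norm at most $2m'/n$. Rows of a normalized Hadamard matrix give the fast JL structure. Normalized sums over $m'$ nearly equal blocks of coordinates give a sparse structure.

Fix one type, and let $\mathcal B_L$ be the set of sums of $L$ branches. A sum of $L$ convolutional branches can be applied in $O(L(n\log n+m^2))$ operations.

Every rank-one matrix is a single branch. For the first type, a sampled row of $C$ is arbitrary. For the second, $y^TE$ has no zero entry for generic $y$, so $y^TED$ is arbitrary.

We use the following facts from [19]. A $\lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(\kappa\lambda^2)}$. The unit ball of a $d$-dimensional normed space has an $\epsilon$-net of size at most $(1+2/\epsilon)^d$. The supremum of a seminorm or linear functional over that ball is at most twice its maximum over a $1/2$-net. The inequalities of Hoeffding, Chernoff, Chevet and Dudley, and the JL lemma, are also in [19].

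## II. A Fundamental (Positive) Approximation Result

A family of matrices should be useful if very few of its members are aligned with any one subspace. Call a finitely supported probability measure $\nu$ on $\mathbb V$ *$(J,\eta)$-spread* if
$$\nu\big\{B:\|BV\|_F^2>J/16\big\}\le e^{-\eta Jn}$$
for every $V\in\mathbb R^{n\times J}$ with orthonormal columns. After a random rotation and a low-rank correction, such a family meets any set that is not too small.

**Lemma II.1.** *Let $n\ge20$, $1\le J\le n$ and $0<\eta\le1/128$. Let $\nu$ be $(J,\eta)$-spread, and let $K\subset\mathbb V$ be a Borel set of measure $p>0$. Except with probability at most*
$$2p^{-4}e^{-\eta Jn/32},$$
*there are $B\in\operatorname{supp}\nu$ and $\Gamma\in\mathrm O(n)$ with $\operatorname{rank}(I-\Gamma)\le2(J-1)$ and $B\Gamma Q\in K$.*

No regularity of $K$ is required, and for $J=1$ there is no correction. The next lemma shows that branches supply spread families.

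**Lemma II.2.** *There are absolute constants $\alpha$ and $\eta\in(0,1/128]$ such that, if $\alpha m<n$ and $1\le J\le m$, some $(J,\eta)$-spread measure is supported on $\mathcal B_J$.*

The two lemmas give the main theorem.

**Theorem II.1.** *There is an absolute constant $c\in(0,1)$ with the following property. For all $m<n$ and $L\ge1$, for either type of branch, and for every task with $r(\mathcal K)\le cLn$,*
$$\Pr(\mathcal B_L\text{ solves }\mathcal K)\ge1-2e^{-cLn}.$$

Suppose, for example, that some list of $e^{cLn/2}$ matrices solves the task with probability $e^{-cLn/2}$. By (1), $L$ convolutions then solve the same task, with no loss of accuracy, for nearly all orientations.

To compare with methods that have real parameters, we use *linear circuits*. A circuit of size $s$ starts from $x_1,\dots,x_n$. At each of $s$ steps it forms a linear combination, with arbitrary real coefficients, of two available values. It then outputs $m$ of the values. This model includes sparse, low-rank, butterfly and tensor-structured matrices. Both the wiring and the coefficients may depend on $Q$.

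**Theorem II.2.** *Suppose that $\|B\|_F\le R$ on $\mathcal K$. Let $0<\tau\le R/2$, and let $\mathcal K_\tau$ be the closed $\tau$-neighborhood of $\mathcal K$ in Frobenius norm.*

*(a) If $\mathcal B_L$ solves $\mathcal K$ with probability $p$, then $r(\mathcal K_\tau)\le\kappa L(n+m^2)\ln(R/\tau)+\ln(1/p)$.*

*(b) If circuits of size $s\ge n$ solve $\mathcal K$ with probability $p$, then $r(\mathcal K_\tau)\le\kappa s\ln(sR/\tau)+\ln(1/p)$.*

For $m\le\sqrt n$, part (a) shows that $1+r/n$ is the right number of convolutions, up to the tolerance and a factor $O(\ln(R/\tau))$. Part (b) and Theorem II.1 immediately give the following.

**Corollary II.1.** *In the setting of Theorem II.2, suppose that circuits of size $s\ge n$ solve $\mathcal K$ with probability at least $e^{-s}$. Then $O\big((s/n)\ln(sR/\tau)\big)$ convolutional branches solve $\mathcal K_\tau$ with probability at least $1-2e^{-s}$. If $m\le\sqrt n$, they use $O(s\ln n\,\ln(sR/\tau))$ operations.*

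When $m$ is much larger than $\sqrt n$, the $L$ post-processors dominate the cost. A sparse family with a single post-processor avoids this.

**Theorem II.3.** *For all $m<n$, every task of finite rate $r$ is solved, with probability at least $1-2e^{-n}$, by circuits of size $O\big((r+n)\ln^3n+m^2\big)$.*

## III. Guarantees for "Data-Driven" Approximation

We now estimate the rates of specific tasks. Throughout this section $A\ne0$ and $cLn\ge4$, and $G\in\mathbb R^{m\times n}$ has iid $\mathcal N(0,1)$ entries.

**Corollary III.1.** *Let $\mathcal L:\mathbb R^{m\times n}\to\mathbb R$ be any Borel loss, and let $\sigma^2=2\|A\|_F^2/(cLn)$. With probability at least $1-2e^{-cLn}$, some $B\in\mathcal B_L$ satisfies*
$$\mathcal L(BQ)\le\operatorname{median}\mathcal L(A+\sigma G).$$

So replacing $A$ by $L$ convolutions does no more harm than adding white noise to its entries at signal-to-noise ratio $cL/(2m)$, whatever is done with the output.

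As an example, let $\mathcal X$ be a subset of the unit ball, with Gaussian width $w(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}\langle g,x\rangle$ for $g\sim\mathcal N(0,I)$. Chevet's inequality gives $\mathbb E\sup_{x\in\mathcal X}\|Gx\|_2\le\sqrt m+w(\mathcal X)$, so we can achieve
$$\sup_{x\in\mathcal X}\|Ax-BQx\|_2\le\kappa\|A\|_F\frac{\sqrt m+w(\mathcal X)}{\sqrt{Ln}}.$$
If $\mathcal X$ lies in a union of $N$ subspaces of dimension $k$, then $w(\mathcal X)^2\le\kappa(k+\ln N)$.

For the least-squares objective of [1], the bound adapts to the spectrum of the data.

**Corollary III.2.** *Let $X\neq0$ be a data matrix, and set $\mathcal E_L=\inf_{B\in\mathcal B_L}\|AX-BQX\|_F^2$. Suppose $\lambda>0$ satisfies*
$$m\ln\det(I+XX^T/\lambda)\le cLn/4.$$
*Then $\mathcal E_L\le2\lambda\|A\|_F^2$ with probability at least $1-2e^{-cLn}$. In particular, with this probability,*
$$\mathcal E_L\le\frac{8m}{cLn}\|A\|_F^2\|X\|_F^2.\tag{2}$$

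Our last result shows that the order of (2) cannot be improved. It concerns PCA for data in which an $m$-dimensional signal and isotropic noise have equal energy.

**Corollary III.3.** *There is an absolute $c'>0$ with the following property. Let $AA^T=I$ and $XX^T=A^TA/m+I/n$, with $m\le\sqrt n$ and $L\le c'm$. With probability at least $1-4e^{-cLn}$,*
$$c'\,\frac{m^2}{Ln}\le\mathcal E_L\le\frac{16}{c}\,\frac{m^2}{Ln}.$$

The upper bound comes from Theorem II.1, so the threshold $cLn$ in that theorem is optimal up to the value of $c$.

## IV. Discussion and Conclusions

For generically oriented data, one number governs the cost of imitating an LDR operator. For $m\le\sqrt n$, circulant, sparse and fast JL structures all attain that cost up to logarithmic factors. In this sense the negative result of [1] reflects the high rate of the unrestricted task. No other fast structure would do substantially better.

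The results have three limitations. First, they assert existence and give no efficient way to find the filters. Second, the constants are not optimized. Third, some assumption on the orientation is necessary. If $L(n+mm')<mn$, then $\mathcal B_L$ is a Lebesgue-null set, so its complement is a task of rate zero that $\mathcal B_L$ fails when $Q=I$.

We also do not know whether convolutional branches alone can attain the operation count of Theorem II.3 for large $m$.

## Appendix

### A. Proof of Lemma II.1

Give $\mathrm O(n)$ the bi-invariant metric induced by the Frobenius norm, and let $\Delta$ be its Laplacian. Each of its two components has Ricci curvature $(n-2)/4$, and so satisfies the Bakry–Émery logarithmic Sobolev inequality [20]. This implies reverse hypercontractivity [21]: on each component, with its uniform probability measure, every positive $\varphi$ satisfies
$$\|e^{t\Delta}\varphi\|_{q}\ge\|\varphi\|_{q_0}\quad\text{if } q<q_0<1\text{ and } e^{(n-2)t/2}\ge\frac{1-q}{1-q_0}.\tag{3}$$

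Let $f:\mathbb V\to(0,1]$ be smooth. Put $u_t(B)=\int f(Bg)\,\mu_t(dg)$, where $\mu_t$ is the heat kernel measure on $\mathrm{SO}(n)$ started at $I$. For each $B\in\mathbb V$, the function $(t,Q)\mapsto u_t(BQ)$ solves the heat equation and takes values in $(0,1]$.

Since $m<n$, the matrix $BQ$ is uniform on $\mathbb V$ when $Q$ is uniform on either component. We apply (3) with $q_0=1/2$, $q=-2$ and $t_*=4/n$, which is allowed because $n\ge20$. This gives
$$\int u_{t_*}(BQ)^{-2}\,dQ\le\Big(\int\sqrt f\Big)^{-4}\le\Big(\int f\Big)^{-4}.\tag{4}$$

*Step 1: the potential.* Set $\beta=\eta n/2$, $a=2e^{-\beta J/8}$ and $\Pi_B=B^TB$. Call $(k,W,Z)$ admissible if $k\in\{0,\dots,J\}$, if $W,Z\in\mathrm O(n)$, and if both $I-W$ and $I-Z$ have rank at most $k$. Define
$$\psi_{k,W,Z}(t,Q)=e^{-\beta k/4}\ \mathbb E_{B\sim\nu}\Big[u_t(BWZQ)^2\,e^{\beta\operatorname{tr}\Pi_B(I-W)}\Big].$$
Let $\Psi(t,Q)$ be the maximum over the compact set of admissible triples. It is positive and continuous.

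Suppose $k=J$. Choose $V\in\mathbb R^{n\times J}$ with orthonormal columns whose span contains the range of $I-W$. The symmetric part of $I-W$ is at most $2VV^T$, so
$$\operatorname{tr}\Pi_B(I-W)\le2\|BV\|_F^2\le2J.$$
Because $\nu$ is spread,
$$\psi_{J,W,Z}\le e^{-\beta J/4}\big(e^{\beta J/8}+e^{2\beta J-\eta Jn}\big)\le a.\tag{5}$$

*Step 2: a differential inequality.* Fix $(t,Q)$ with $\Psi(t,Q)>a$. Take a maximizing triple $(k,W,Z)$ and write $\psi=\psi_{k,W,Z}$. By (5), $k<J$. We claim that at this point
$$(\partial_t-\Delta)\psi^{-1}\ge-4\beta^2J\,\psi^{-1}.\tag{6}$$

Let $\mathbb E_*$ denote expectation over $B$ with probabilities proportional to the terms of $\psi(t,Q)$. Define skew-symmetric matrices $\Omega_B$ by
$$\langle\Omega_B,\Theta\rangle=\frac{d}{ds}\Big|_{s=0}\ln u_t(Be^{s\Theta}WZQ)\quad\text{for all skew-symmetric }\Theta.$$
Put $\bar\Omega=\mathbb E_*\Omega_B$ and $\mathcal I=\mathbb E_*\|\Omega_B\|_F^2$. Left multiplication by $WZ$ is an isometry, and $(\Delta-\partial_t)u^2=2|\nabla u|^2$ for every solution $u$ of the heat equation. Hence $(\Delta-\partial_t)\psi=2\mathcal I\psi$ and $|\nabla\psi|=2\|\bar\Omega\|_F\,\psi$. It follows that
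$$(\partial_t-\Delta)\psi^{-1}=\big(2\mathcal I-8\|\bar\Omega\|_F^2\big)\psi^{-1}.\tag{7}$$

Let $\mathcal U$ be the range of $I-W$, so that $W$ is the identity on $\mathcal U^\perp$. Split $\bar\Omega=\Theta_1+\Theta_2$ orthogonally, where $\Theta_1$ is the $\mathcal U^\perp\times\mathcal U^\perp$ block. We bound each part by maximality.

For $\Theta_1$, take a unit vector $v\in\mathcal U^\perp$ and let $H=I-2vv^T$. The triple $(k+1,WH,HZ)$ is admissible and has the same product $WZ$. Moreover $I-WH=I-W+2vv^T$. Maximality therefore gives $\mathbb E_*e^{2\beta\|Bv\|_2^2}\le e^{\beta/4}$, and Jensen's inequality gives $\mathbb E_*\|Bv\|_2^2\le1/8$. The columns of $\Theta_1$ lie in $\mathcal U^\perp$, so
$$\mathbb E_*\|B\Theta_1\|_F^2\le\|\Theta_1\|_F^2/8.$$

If $B\Theta=0$, then $Be^{s\Theta}=B$ and $\langle\Omega_B,\Theta\rangle=0$. This applies to $\Theta_B=(I-\Pi_B)\Theta_1(I-\Pi_B)$. By skew-symmetry, $\|\Theta_1-\Theta_B\|_F^2\le2\|B\Theta_1\|_F^2$. The Cauchy–Schwarz inequality now gives
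$$\|\Theta_1\|_F^2=\mathbb E_*\langle\Omega_B,\Theta_1-\Theta_B\rangle\le\sqrt{\mathcal I}\ \|\Theta_1\|_F/2.$$
Thus $\|\Theta_1\|_F^2\le\mathcal I/4$.

For $\Theta_2$, write $W=W_0\oplus I$ on $\mathcal U\oplus\mathcal U^\perp$, where $I-W_0$ is invertible. Let $\Upsilon$ be the $\mathcal U\times\mathcal U$ block of $\Theta_2$, extended by zero, and let $N$ be its $\mathcal U\times\mathcal U^\perp$ block. Let $\Xi$ be the skew-symmetric matrix with zero diagonal blocks and upper right block $(I-W_0)^{-1}N$. The curve
$$W(s)=e^{s\Xi}e^{s\Upsilon}We^{-s\Xi}$$
satisfies $\operatorname{rank}(I-W(s))\le\dim\mathcal U\le k$, and
$$W'(0)=(\Xi+\Upsilon-W\Xi W^T)W=\Theta_2W.$$
The derivative of $\psi_{k,W(s),Z}(t,Q)$ vanishes at $s=0$. Since $\Theta_2$ has rank at most $2J$, we get
$$2\|\Theta_2\|_F^2=2\langle\bar\Omega,\Theta_2\rangle=\beta\,\mathbb E_*\operatorname{tr}(\Pi_B\Theta_2W)\le\beta\|\Theta_2\|_*\le\beta\sqrt{2J}\,\|\Theta_2\|_F.$$
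Thus $\|\Theta_2\|_F^2\le\beta^2J/2$. Substituting both bounds into (7) proves (6).

*Step 3: comparison.* Let $\gamma=4\beta^2J$ and $h=e^{\gamma t}/\max\{\Psi,a\}$. At each point there is a smooth $\phi\ge h$ that equals $h$ and satisfies $(\partial_t-\Delta)\phi\ge0$ at that point. Indeed, take $\phi=e^{\gamma t}/a$ if $\Psi\le a$ there. Otherwise take $\phi=e^{\gamma t}/\psi$ and use (6).

Let $g=e^{t\Delta}h(0,\cdot)$ and $\epsilon>0$. Suppose $h-g+\epsilon t$ attains its minimum over $[0,t_*]\times\mathrm O(n)$ at a point with $t>0$. Then $\phi-g+\epsilon t$ also has a minimum there, so $(\partial_t-\Delta)(\phi-g+\epsilon t)\le0$. But this quantity is at least $\epsilon$, a contradiction.

The minimum is therefore attained at $t=0$, where it equals zero. Letting $\epsilon\to0$ gives $h\ge g$, and hence $\int h(0,Q)\,dQ\le\int h(t_*,Q)\,dQ$.

By Jensen's inequality, $1/\Psi\le1/\psi_{0,I,I}\le\mathbb E_{B\sim\nu}\,u_t(BQ)^{-2}$. Also $\gamma t_*\le\beta J/16$, because $\beta\le n/256$. With (4) we obtain
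$$\Pr\big(\Psi(0,Q)\le a\big)\le a\int h(0,Q)\,dQ\le2e^{-\beta J/16}\Big(\int f\Big)^{-4}.$$

*Step 4: from functions to sets.* By inner regularity we may assume that $K$ is compact. Choose smooth $f_j:\mathbb V\to(0,1]$ that equal $1$ on $K$ and are at most $1/j$ outside its $1/j$-neighborhood.

Suppose the conclusion of the lemma fails for $Q$. Consider the matrices $BWZQ$, with $B\in\operatorname{supp}\nu$ and $(k,W,Z)$ admissible with $k<J$. Since $\operatorname{rank}(I-WZ)\le2(J-1)$, they form a compact set disjoint from $K$. For $f=f_j$ with $j$ large, all the corresponding values $\psi_{k,W,Z}(0,Q)$ are at most $j^{-2}e^{2\beta J}\le a$. Together with (5), this gives $\Psi(0,Q)\le a$ for all large $j$.

Fatou's lemma and Step 3 bound the probability of failure by $2p^{-4}e^{-\beta J/16}$, as required. ∎

### B. Proof of Lemma II.2

For convolutional branches, let $F$ be the unitary Fourier matrix and put $E=SF^*$. Choose uniform signs $\varepsilon_{bj}$, for $b\le J$ and $j\in\mathbb Z_n$, independent except that $\varepsilon_{b,j}=\varepsilon_{b,-j}$. Then $F^*\operatorname{diag}(\varepsilon_b)F$ is a real circulant matrix. For modulated branches, put $F=I$ and let all signs be independent. In both cases $EE^*=I$, and the columns satisfy $\|E_{:,j}\|_2^2\le2m'/n$.

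Let $\Phi$ be the vertical stack of the $J$ real matrices $E\operatorname{diag}(\varepsilon_b)F$. Let $U=[U_1\ \cdots\ U_J]\in\mathbb R^{m\times Jm'}$ have iid $\mathcal N(0,1/(Jm'))$ entries. Then $M=U\Phi$ belongs to $\mathcal B_J$.

Put $N_j=[U_1E_{:,j}\ \cdots\ U_JE_{:,j}]$. For an index set $T$, put $\Lambda_T=F^*\operatorname{diag}(\mathbf 1_T)F$. In the convolutional case we consider only sets with $T=-T$, so that $\Lambda_T$ is real. Set $\delta=2^{-36}$. For large $\alpha$, each of the following events has probability at least $0.99$.

- **(E1)** All singular values of $M$ lie in $[1/2,2]$.
- **(E2)** $\|M\Lambda_T\|\le1/64$ whenever $|T|\le\delta n$.
- **(E3)** $\sum_j\|H^TN_j\|^2\le81$ for all $H\in\mathbb R^{m\times J}$ with $\|H\|\le1$.

To see this, condition on the signs and fix a unit vector $y\in\mathbb R^m$. We have $\|\Phi\|^2\le J$ and $\|\Phi\|_F^2=Jm'$. So $M^Ty$ is a $(m')^{-1/2}$-Lipschitz function of a standard Gaussian vector, and $\mathbb E\|M^Ty\|_2^2=1$. Since $m'=\alpha m$, concentration places $\|M^Ty\|_2$ in $[0.9,1.1]$ for all $y$ in a $1/10$-net of the sphere. This gives (E1).

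Each coordinate of $FM^Ty$ is a centered, possibly complex, Gaussian variable with second absolute moment at most $2/n$. Its fourth absolute moment is therefore at most $12/n^2$. By Hölder's inequality,
$$\mathbb E\max_{|T|\le\delta n}\|\Lambda_TM^Ty\|_2\le(\delta n)^{1/4}\,\mathbb E\|FM^Ty\|_4\le(12\delta)^{1/4}\le\frac1{256}.$$
Concentration bounds the maximum by $1/128$ for all $y$ in a $1/2$-net. This gives (E2).

For (E3), put $\chi_H(U)=(\sum_j\|H^TN_j\|^2)^{1/2}$. This is a seminorm in $H$ and in $U$, and $\chi_H(U)\le\|U\|_F$. A standard Gaussian $J\times J$ matrix has expected squared operator norm at most $5J$. Treating real and imaginary parts separately, we get
$$\mathbb E\|H^TN_j\|^2\le10\|E_{:,j}\|_2^2/m'.$$
Thus $\mathbb E\chi_H\le\sqrt{10}$, and $\Pr(\chi_H>\sqrt{10}+1)\le2e^{-Jm'/\kappa}$. Let $\mathcal H$ be a $1/2$-net of the operator-norm ball in $\mathbb R^{m\times J}$, of size at most $5^{mJ}$. A union bound over $\mathcal H$ gives (E3).

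Now fix a $U$ that satisfies (E3) and for which (E1) and (E2) hold together with probability at least $1/2$ over the signs. Let $\nu$ be the law of
$$B=(MM^T)^{-1/2}M,$$
conditioned on these two events. It is finitely supported on $\mathbb V\cap\mathcal B_J$.

Fix $V\in\mathbb R^{n\times J}$ with orthonormal columns, and let $v_j$ be the rows of $FV$. The set $T=\{j:\|v_j\|_2^2>J/(\delta n)\}$ has at most $\delta n$ elements, and is symmetric in the convolutional case. Since $\|BV\|\le1$, (E1) and (E2) give
$$\|BV\|_F^2\le\|BV\|_*\le2\|MV\|_*\le\frac J{32}+4\max_{H\in\mathcal H}\operatorname{tr}(H^TM\Lambda_{T^c}V).$$
It suffices that each trace be at most $J/128$. We have
$$\operatorname{tr}(H^TM\Lambda_{T^c}V)=\sum_{j\notin T}\sum_{b}\varepsilon_{bj}\,(v_jH^TN_j)_b.$$
By (E3), the squared moduli of the coefficients sum to at most $81J/(\delta n)$. Each independent sign occurs at most twice. Before conditioning, Hoeffding's inequality therefore bounds the probability that the trace exceeds $J/128$ by $e^{-c_1Jn}$, where $c_1=\delta/(324\cdot128^2)$. Hence
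$$\nu\{\|BV\|_F^2>J/16\}\le2\cdot5^{mJ}e^{-c_1Jn}\le e^{-c_1Jn/2}$$
for large $\alpha$, because $m<n/\alpha$. Take $\eta=c_1/2$. ∎

### C. Proof of Theorem II.1

The set $\mathcal K$ is nonempty because its rate is finite. If $\alpha m\ge n$ or $L\ge m$, then $\mathcal B_L$ contains every matrix and there is nothing to prove. Otherwise $n>\alpha\ge20$. Set $J=\lceil L/3\rceil$ and $c=\eta/864$.

Choose $B_0$ with $\Pr(B_0Q\in\mathcal K)\ge e^{-2cLn}$, and write $B_0=P_0B_1$ with $B_1\in\mathbb V$. Then
$$K=\{B\in\mathbb V:P_0B\in\mathcal K\}$$
has measure at least $e^{-2cLn}$. Apply Lemma II.1 to $K$ and the measure of Lemma II.2. The failure probability is at most
$$2e^{8cLn-\eta Ln/96}=2e^{-cLn}.$$

Otherwise the task is solved by $P_0B\Gamma=P_0B+P_0B(\Gamma-I)$. The first term lies in $\mathcal B_J$, and the second has rank at most $2J-2$. Their sum lies in $\mathcal B_{3J-2}\subset\mathcal B_L$. ∎

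### D. Proof of Theorem II.2

We first bound a covering number.

**Lemma A.1.** *Consider the image of a polynomial map of degree at most $d$ in $k$ real variables, intersected with the Euclidean ball of radius $R$ about the origin. For $0<\tau\le R$, this set has a $\tau$-net of size at most $(\kappa dR/\tau)^{2k}$.*

*Proof.* Take $N$ points of the set at mutual distances at least $\tau$. For two of them, $z$ and $z'$, the sine of the angle between $(z,R)$ and $(z',R)$ is at least $R\|z-z'\|_2/(2R^2)$. A Gaussian random linear form therefore gives these two vectors opposite signs with probability at least $\tau/(2\pi R)$. By a union bound, some
$$q=\lceil4\pi(R/\tau)\ln N\rceil+k$$
forms give the $N$ points distinct strict sign patterns.

Warren's theorem [14] states that $q\ge k$ polynomials of degree at most $d$ in $k$ variables have at most $(4edq/k)^k$ strict sign patterns. So $x=N^{1/k}$ satisfies
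$$x\le\kappa d(R/\tau)(1+\ln x)\le\kappa d(R/\tau)\sqrt x.$$
This bounds $N$ as claimed, and a maximal separated set is a net. ∎

Now suppose $BQ\in\mathcal K$. Then $\|B\|_F\le R$, and every $B'$ within distance $\tau$ of $B$ solves $\mathcal K_\tau$. By (1), it suffices to bound the size of a $\tau$-net of each family within the ball of radius $R$.

For (a), apply Lemma A.1 with $d=2$ and $k=L(n+mm')$. For (b), there are at most $(2s)^{3s}$ choices of wiring and outputs. For each choice, the matrix entries are polynomials of degree at most $s$ in the $2s$ coefficients. Apply Lemma A.1 to each choice and take the union of the nets. ∎

### E. Proof of Theorem II.3

We adapt the proof of Lemma II.2, with a smaller $\delta$ and a larger $\alpha$. Let $J=\lceil\kappa_1(r+n)/n\rceil$, where the absolute constant $\kappa_1$ is chosen last. Put $\ell=\alpha m$ and $\theta=J\ln^3n/\ell$. If $\ell\ge n$ or $\theta\ge1$, dense multiplication meets the stated bound. Otherwise let $\xi_{ij}$, for $i\le\ell$ and $j\le n$, be independent Bernoulli($\theta$) variables.

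*A sampling inequality.* We claim that with probability at least $0.99$, all vectors $y_i,v_j$ in the unit ball of $\mathbb R^J$ satisfy
$$\sum_{i,j}\xi_{ij}\langle y_i,v_j\rangle^2\le\kappa\theta\sum_{i,j}\langle y_i,v_j\rangle^2+\kappa n\ln^3n.\tag{8}$$

Write $x_{ij}=\langle y_i,v_j\rangle$, and fix a dyadic $\epsilon\in[1/(2n),1]$. Apply the JL lemma to these at most $2n$ vectors, with target dimension $O(\epsilon^{-2}\ln n)$, and round the images to a net. This shows that $(x_{ij})$ is entrywise within $\epsilon/4$ of an array $(x'_{ij})$ from a fixed list of size $\exp(\kappa n\epsilon^{-2}\ln^2n)$.

The set $\mathcal A=\{|x'_{ij}|\ge3\epsilon/4\}$ contains $\{|x_{ij}|\ge\epsilon\}$ and is contained in $\{|x_{ij}|\ge\epsilon/2\}$. Chernoff's bound gives $\Pr(\sum_{\mathcal A}\xi_{ij}\ge2\theta|\mathcal A|+u)\le e^{-u}$. A union bound over the lists and over $\epsilon$ yields
$$\sum_{i,j}\xi_{ij}\mathbf 1\{|x_{ij}|\ge\epsilon\}\le2\theta\,\#\{|x_{ij}|\ge\epsilon/2\}+\kappa n\epsilon^{-2}\ln^2n.$$
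Multiply by $4\epsilon^2$ and sum over $\epsilon$. The entries with $|x_{ij}|<1/n$ contribute at most $1$ to the left side of (8), so the claim follows.

*A sparse spread family.* Let $\Phi_{ij}=\xi_{ij}\varepsilon_{ij}/\sqrt{\theta n}$, with independent uniform signs. Since $\theta n\ge\theta\ell\ge\ln^3n$, all row and column sums of $\xi$ are within $1\%$ of their means with probability at least $0.99$.

Given $\xi$, the bound of [22] states that $\mathbb E\|\Phi\|$ is at most a constant times the sum of the largest row norm, the largest column norm and $\sqrt{\ln n}\max|\Phi_{ij}|$. So $\|\Phi\|\le\kappa_0$ with conditional probability at least $0.99$, for an absolute $\kappa_0$.

Let $U\in\mathbb R^{m\times\ell}$ have iid $\mathcal N(0,1/\ell)$ entries, and put $M=U\Phi$. For a unit vector $y$, the vector $M^Ty$ is a $\kappa_0\ell^{-1/2}$-Lipschitz function of a standard Gaussian vector. Its mean squared norm is within $1\%$ of $1$, and its coordinates have variance at most $2/n$. The proofs of (E1) and (E2) therefore apply, with $F=I$. Applied to $U$ itself, they show that $\|U\|\le2$, and that any $\delta\ell$ or fewer columns of $U$ form a matrix of norm at most $1/(256\kappa_0)$.

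Fix $U$ and $\xi$ with these properties and with (8), such that (E1), (E2) and $\|\Phi\|\le\kappa_0$ hold together for at least half of the sign choices. Condition on these three events, and define $\nu$ as before.

Fix $V$ and $H\in\mathcal H$, and define $T$ as before. We must again bound $\operatorname{tr}(H^TM\Lambda_{T^c}V)$ by $J/128$. The rows $y_i$ of $U^TH$ satisfy $\sum_i\|y_i\|_2^2\le4J$. At most $\delta\ell$ of them have squared norm above $4J/(\delta\ell)$, and these contribute at most $J/256$ to the trace.

The other rows contribute a sum of independent signs. By (8), after rescaling, its squared coefficients sum to at most
$$\frac{\kappa}{\theta n}\Big(4\theta J+n\ln^3n\cdot\frac{4J}{\delta\ell}\cdot\frac J{\delta n}\Big)\le\frac{8\kappa J}{\delta^2n}.$$
Hoeffding's inequality and a union bound over $\mathcal H$ show that $\nu$ is $(J,\eta')$-spread, for an absolute $\eta'\in(0,1/128]$.

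Finally, argue as in Appendix C, with a set $K$ of measure at least $e^{-r-1}$. For large $\kappa_1$ the failure probability is at most $2e^{-n}$. The solution is an $m\times\ell$ matrix times $\Phi$, plus a matrix of rank less than $2J$. Since $\Phi$ has $O(Jn\ln^3n)$ nonzero entries, the size bound follows. ∎

### F. Proofs of the Corollaries in Section III

For every $\sigma>0$, the law of $\sigma G$ is invariant under right multiplication by orthogonal matrices. Conditioning on $G$ therefore gives
$$r(\mathcal K)\le-\ln\Pr(\sigma G\in\mathcal K).\tag{9}$$

*Corollary III.1.* Let $\mathcal K$ be the set on which $\mathcal L$ is at most the stated median. The likelihood ratio of $A+\sigma G$ with respect to $\sigma G$ has second moment $e^{\|A\|_F^2/\sigma^2}=e^{cLn/2}$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le\Pr(A+\sigma G\in\mathcal K)^2\le e^{cLn/2}\Pr(\sigma G\in\mathcal K).$$
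By (9), $r(\mathcal K)\le cLn/2+\ln4\le cLn$, and Theorem II.1 applies. ∎

*Corollary III.2.* Put $\Sigma=I+XX^T/\lambda$, $d=\ln\det\Sigma$ and $\sigma^2=\|A\|_F^2/(md)$. Let $\tilde A=A+\sigma G\Sigma^{-1/2}$. If $s_i$ are the eigenvalues of $XX^T/\lambda$, then
$$\mathbb E\|(A-\tilde A)X\|_F^2=\sigma^2m\lambda\sum_i\frac{s_i}{1+s_i}\le\sigma^2m\lambda d=\lambda\|A\|_F^2.$$
So with probability at least $1/2$, $\tilde A$ lies in $\mathcal K=\{B:\|(A-B)X\|_F^2\le2\lambda\|A\|_F^2\}$.

The Kullback–Leibler divergence of $\tilde A$ from $\sigma G$ is at most $\|A\|_F^2/(2\sigma^2)+md/2=md$. The data processing inequality gives
$$-\tfrac12\ln\Pr(\sigma G\in\mathcal K)\le md+\ln2.$$
By (9), $r(\mathcal K)\le2md+\ln4\le cLn$, and Theorem II.1 applies. For (2), use $d\le\|X\|_F^2/\lambda$ and take $\lambda=4m\|X\|_F^2/(cLn)$. ∎

*Corollary III.3.* The upper bound is (2), with $\|A\|_F^2=m$ and $\|X\|_F^2=2$.

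For the lower bound, note that $Q\mapsto\langle BQ,A\rangle$ is $\|B\|_F$-Lipschitz and has mean zero on each component of $\mathrm O(n)$. By the logarithmic Sobolev inequality it is subgaussian, with variance proxy $\kappa\|B\|_F^2/n$. By Lemma A.1, the set $\{B\in\mathcal B_L:\|B\|_F\le1\}$ has $\tau$-nets of size $(\kappa/\tau)^{\kappa Ln}$. The tail form of Dudley's inequality then gives an absolute $\kappa_2$ such that, with probability at least $1-2e^{-Ln}$,
$$\langle BQ,A\rangle\le\kappa_2\sqrt L\,\|B\|_F\quad\text{for all }B\in\mathcal B_L.$$

On this event, consider the identity
$$\|AX-BQX\|_F^2=\frac{\|I-BQA^T\|_F^2}{m}+\frac{\|A-BQ\|_F^2}{n}.$$
If $\langle BQ,A\rangle<m/2$, the first term is at least $1/4\ge m^2/(4Ln)$. Otherwise $\|B\|_F\ge m/(2\kappa_2\sqrt L)$, which is at least $2\|A\|_F$ when $L\le m/(16\kappa_2^2)$. The second term is then at least $\|B\|_F^2/(4n)\ge m^2/(16\kappa_2^2Ln)$. ∎
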